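# Reweighting Can Fall Short in Offline Behavior Distillation: Sharp Dataset Sizes for Nearest-Neighbor Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline behavior distillation (OBD) replaces a large offline dataset by a few state–action pairs from which a policy is cloned. Lei, Cheng and Tao improve OBD by state density weighting (SDW), which gives rare states more weight. In this paper, we determine how far this idea can go for nearest-neighbor cloning of a linear expert on unstable linear systems with Gaussian noise. On a class of such systems, which includes an explicit scalar example, we find the number of pairs needed for a fixed per-step return gap over $T$ steps. With a Gaussian source and $m$-dimensional actions, SDW needs $T^{\Theta(1)}$ pairs at any fixed exponent, and $\Theta((\log T/\log\log T)^{m/2})$ at the best exponent. The best positive weighting needs $\Theta(\log\log T)$ pairs. The best synthetic dataset needs only $\Theta(\log^*T)$, where $\log^*$ is the iterated logarithm. The separation between the last two rates is proved for expanding dynamics and a low-gain expert. The $\log^*T$ rate holds whenever no eigenvalue lies on the unit circle and some unstable eigenvalue satisfies a mild Diophantine condition, such as being algebraic. Its lower bound applies to every controller with a finite action set, even one with unlimited memory.

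## 1 Introduction

Offline reinforcement learning (RL) relies on datasets that are costly to store and to train on. Offline behavior distillation [2] compresses such a dataset into a small set of state–action pairs, on which behavioral cloning (BC) still gives a good policy.

Lei, Cheng and Tao [1] observe that diverse sources can distill better than sources of higher quality. Under an occupancy assumption, they bound the return gap by $(\epsilon_\mu T+3)\epsilon TR_{\max}$, where $\epsilon$ and $\epsilon_\mu$ are errors on and off the expert's states. They then propose SDW, which divides the distillation loss by a power $d^\tau(s)$ of the source density. They leave the choice of $\tau$ open. Their bound also does not say how many pairs are needed, or whether reweighting is the best way to spend them.

In this paper, we answer these questions for the basic model of a balancing task, an unstable linear system with Gaussian noise. Rare states matter here because one uncorrected deviation can ruin the rest of an episode. The learner is the nearest-neighbor extension of the empirical BC policy in [1]. All our assumptions hold for

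$$s_{t+1}=1.2\,s_t+a_t+w_t,\qquad w_t\sim\mathcal N(0,1),\qquad \pi^*(s)=-0.4\,s, \tag{1}$$

with reward $1+e^{-s^2-a^2}$. Table 1 gives the results for this example.

**Table 1.** Number of pairs that is necessary and sufficient for a small fixed per-step gap on (1). The first two rows use a centered Gaussian source.

| Method | Pairs | Result |
|---|---|---|
| SDW with fixed $\tau\in[0,1)$ | $T^{\Theta(1)}$ | Theorem 1 |
| SDW with the best $\tau$ | $\Theta(\sqrt{\log T/\log\log T})$ | Theorem 1 |
| Best positive weighting | $\Theta(\log\log T)$ | Theorem 2 |
| Best synthetic dataset | $\Theta(\log^*T)$ | Theorems 3 and 4 |

The last row has a short explanation. A deviation of size $R$ occurs about once in $e^{cR^2}$ steps, so the policy can afford a very slow recovery from it. One coarse group of actions then serves all deviations between $R$ and $e^R$. The groups form a tower of exponentials, whose height is about $\log^*T$. A weighted cloning loss misses this solution because its minimizer always plays the stored action nearest to the expert's. When the stored actions are far apart, that rule traps the state away from the origin.

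Our contributions are as follows:

- For Gaussian sources and a normalized expert gain, we determine the dataset size that SDW needs, uniformly in $\tau$, and give a rate-optimal $\tau$.
- Under the same normalization, we give an explicit weighting that needs $O(\log\log T)$ pairs. No positive weighting does better for expanding dynamics with a low-gain expert.
- We construct a dataset of $O(\log^*T)$ pairs when no eigenvalue lies on the unit circle. Under a Diophantine condition, every successful controller needs $\frac12\log^*T-O(1)$ distinct actions.

## 2 Related Works

**Distillation and Imitation.** OBD [2] adapts dataset distillation [3] to offline RL. The guarantees in [1, 2], like that of Ross and Bagnell [4], convert a given cloning error into a return gap. Simchowitz et al. [5] prove exponential error compounding for continuous actions. Cao and Xie [6] analyze BC with quantized actions under stability and smoothness conditions, and show that a small average quantization error can coexist with a large regret. We ask how the number of stored pairs must grow with the horizon.

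**Quantized Control.** Nair and Evans [7] show that a static finite quantizer cannot stabilize an unstable system against unbounded noise forever. Adaptive schemes can do so with finitely many messages, but they use infinitely many control values [7, 8]. Amini and Bitmead [9] choose the range of a uniform quantizer to meet a prescribed escape time. Our weighting in Theorem 2 adapts the logarithmic quantizers of Elia and Mitter [10] and the radial weights of Bullo and Liberzon [11].

The closest work to our construction is that of Fagnani and Zampieri [12, 13] and Fagnani [14]. For noiseless systems, they trade the number of quantization levels against the time to enter a target. The ideas of letting a coarse chaotic controller wander into a small target, and of nesting such controllers, are theirs. To our knowledge, the $\log^*T$ rate under noise, its lower bound, and the separation from all weighted objectives are new.

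**Optimal Quantization.** We use standard facts from [15]. Our arguments that add or merge a code point follow the micro–macro method of Graf, Luschgy and Pagès [16]. The radius of optimal Gaussian quantizers is studied by Pagès and Sagna [17]. We prove the uniform versions of these estimates that we need.

## 3 Preliminaries

**Reinforcement Learning.** States lie in $\mathbb R^n$ and actions in $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and its operator norm. The dynamics are

$$s_{t+1}=As_t+Ba_t+w_t,$$

where the $w_t$ are i.i.d. centered nondegenerate Gaussians. The following conditions hold throughout.

- The matrix $A$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|>1$.
- The expert is $\pi^*(s)=Ks$, and $F=A+BK$ has spectral radius below one. The state $s_1$ is drawn from the expert's stationary Gaussian law.
- The reward $r(s,a)\in[1,2]$ is Lipschitz and tends to $1$ as $|s|+|a|\to\infty$.
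- The return is $J(\pi)=\mathbb E\sum_{t=1}^T r(s_t,a_t)$, and $J(\pi^*)=(1+g)T$ with $g>0$.

Fix $\delta\in(0,g)$. A policy is **successful** if $J(\pi)\ge J(\pi^*)-\delta T$.

We fix a norm $\|\cdot\|\le|\cdot|$ and $\rho<1$ with $\|Fs\|\le\rho\|s\|$. Each $s_t$ has a density, so we ignore null sets of states. Positive constants $c,C$ may change between occurrences. They depend on the environment, on $\delta$ and on the Gaussian source when there is one, but never on $T$, $\tau$ or the dataset size. All results are for $T$ larger than such a constant. The number $\log^*T$ counts how many natural logarithms bring $T$ down to at most $1$.

**Behavioral Cloning.** Let $\mathcal D$ be a finite set of state–action pairs. At state $s$, the policy $\pi_{\mathcal D}$ picks uniformly among the pairs whose state is nearest to $s$, and plays that pair's action. On stored states this is the empirical policy of [1]. We call the stored actions *labels*.

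### 3.1 Offline Behavior Distillation

A *weighting* is an almost everywhere positive function $\nu$ with $\int(1+|Ks|^2)\nu(s)\,ds<\infty$. It may depend on the environment, the horizon and the budget $N$. Its objective is

$$\mathcal H_\nu(\mathcal D)=\int \mathbb E_{a\sim\pi_{\mathcal D}(s)}|a-Ks|^2\,\nu(s)\,ds .$$

An *$N$-minimizer* minimizes $\mathcal H_\nu$ over datasets with at most $N$ pairs. A dataset is successful if its policy is.

The function $\nu$ is the product of a source density and a loss weight, so it describes both choices. For a source density $d$, SDW [1] uses

$$\nu(s)=q_{\pi^*}(s,Ks)\,d(s)^{1-\tau},$$

where the action value $q_{\pi^*}$ lies in $[T,2T]$. The case $\tau=0$ is the Av-PBC objective of [2]. For Gaussian $d$ and $\tau\ge1$ the objective is infinite, so we take $0\le\tau<1$.

## 4 Is Reweighting Enough?

We first identify the policies that a weighted objective can produce.

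**Assumption 1.** $KK^\top=\kappa I_m$ for some $\kappa>0$.

**Remark 1.** This is automatic for $m=1$. If $K$ has full row rank, it holds after a linear change of state coordinates, which amounts to choosing the learner's metric. Sections 5 and 6 do not use it.

Let $\mu$ be the image of the measure $\nu(s)\,ds$ under $K$, and put

$$e_N=\min_{|U|\le N}\int \operatorname{dist}(y,U)^2\,d\mu(y).$$

A set attaining this minimum is an *optimal $N$-quantizer*. A policy *rounds to $U$* if, at almost every $s$, it plays a point of $U$ nearest to $Ks$.

**Lemma 1.** *Under Assumption 1, $N$-minimizers exist. The label set $U$ of each is an optimal $N$-quantizer of $\mu$, and its policy rounds to $U$.*

*Proof.* Every dataset with at most $N$ pairs and label set $U$ satisfies

$$\mathcal H_\nu\ge\int\operatorname{dist}(y,U)^2d\mu\ge e_N.$$

Take an optimal $U$, which exists by [15, Section 4]. The dataset $\{(K^\top u/\kappa,u):u\in U\}$ attains $e_N$, because

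$$|s-K^\top u/\kappa|^2=|s|^2+\big(|Ks-u|^2-|Ks|^2\big)/\kappa .$$

So both inequalities are equalities for every minimizer. As $\nu>0$, the first equality forces rounding. ∎

**Theorem 1 (SDW).** *Let Assumption 1 hold and let $d$ be a centered nondegenerate Gaussian density. There are $c_1,C_1>0$ such that, for all $\tau\in[0,1)$:*

*(a) If some $N$-minimizer of SDW is successful, then $N\ge\max\{c_1(1-\tau)^{-m/2},\,T^{c_1(1-\tau)}\}$.*

*(b) If $N\ge\max\{C_1(1-\tau)^{-m/2},\,T^{C_1(1-\tau)}\}$, then every $N$-minimizer is successful.*

*The smallest successful budget over all $\tau$ is $\Theta((\log T/\log\log T)^{m/2})$. This order is attained with $1-\tau=\Theta(\log\log T/\log T)$.*

**Proof Sketch.** SDW widens the source by the factor $\sigma=(1-\tau)^{-1/2}$. The labels then reach a radius of order $\sigma\sqrt{\log N}$ and have spacing of order $\sigma N^{-1/m}$ near zero. Success needs radius $\Omega(\sqrt{\log T})$ and spacing $O(1)$. Appendix A.2 gives the proof.

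**Effect of Diversity.** Theorem 1 also describes Av-PBC on a source whose covariance is multiplied by $\sigma^2\ge1$. The useful range is

$$\frac{\log T}{\log N}\lesssim\sigma^2\lesssim N^{2/m}.$$

For example, let $N=\lceil(\log T)^m\rceil$. Distilling the expert's own state distribution fails, while distilling its widening with $\sigma^2=\log T$ succeeds. This is a provable case of the benefit of diversity reported in [1]. Too much diversity fails as well.

We next allow every weighting. Given a positive source density $d$, let $d_K$ be the density of the expert action $Ks$ under $d$. Define

$$\nu_T(s)=\frac{d(s)}{d_K(Ks)}\cdot\frac{e^{-|Ks|/\log T}}{(1+|Ks|)^{m+2}} . \tag{2}$$

**Assumption 2.** All eigenvalues of $A$ have modulus above one, and $2|B||K|<\sigma_{\min}(A)$, the least singular value of $A$.

**Remark 2.** The inequality holds when a continuous-time system with a fixed gain is sampled with a small enough step $h$, since then $A=I+O(h)$ and $B=O(h)$. In (1) it reads $0.8<1.2$.

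**Theorem 2 (All weightings).** *Let Assumption 1 hold.*

*(a) For the weighting (2), every $N$-minimizer with $N\ge C\log\log T$ is successful.*

*(b) Let Assumption 2 also hold. If some $N$-minimizer of some weighting is successful, then $N\ge c\log\log T$. The constant does not depend on the weighting.*

**Proof Sketch.** The weighting (2) values equal relative accuracy equally at all scales up to $\sqrt{\log T}$. For (b), suppose no label has norm in $(x,\Lambda x]$, with $\Lambda$ large. The small labels cannot stop a state of size $Cx$ from growing. Rounding never applies the large labels strongly enough to bring it back. Leaving this trap takes a much rarer noise event than entering it. Appendix A.3 gives the proof.

## 5 Theoretical Analysis

We now bound every distillation method from below. In this section a policy may be randomized, time-dependent and history-dependent. Its actions lie in a fixed finite set $U$, which may depend on $T$. We extend the noise sequence beyond time $T$.

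Put $\theta=(g-\delta)/2$. Choose $D\ge1$ such that $r(s,a)\le1+\theta$ whenever $\max(|s|,|a|)>D$.

**Definition 1.** A time $t\le T$ is *good* if $|s_t|\le D$ and $|a_t|\le D$.

If $G$ counts the good times, then $J(\pi)\le(1+\theta)T+\mathbb EG$. So every successful policy has $\mathbb EG\ge\theta T$.

**Lemma 2.** *Let $\pi$ be successful. For each $t$, let $E_t$ be an event determined by $w_t,w_{t+1},\dots$, with probability at least $p$. Let $\ell$ be an integer with $2/(p\theta)<\ell\le T$. Then, with positive probability, there are good times $t<t'\le t+\ell$ such that $E_t$ holds.*

*Proof.* Whether $t$ is good is independent of $E_t$. Hence the expected number of good times at which $E_t$ holds is at least $p\theta T$. If the conclusion fails, these times are almost surely more than $\ell$ apart. Their number is then at most $T/\ell+1\le2T/\ell<p\theta T$, a contradiction. ∎

Let $v\in\mathbb C^n$ be a unit vector with $v^\top A=\lambda v^\top$, and put $M=|\lambda|/(|\lambda|-1)$. The next lemma says that a shock of any relevant size can be cancelled by a short enough sequence of actions.

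**Lemma 3.** *There are $c_0,C_0>0$ with the following property, where $\ell(x)=\lceil e^{C_0x^2}\rceil$. Let $\pi$ be successful and $2D\le x\le c_0\sqrt{\log T}$. With positive probability there are good times $t<t+j$ with $j\le\ell(x)$, with $|w_{t+i-1}|\le Cxi$ for $1\le i\le j$, and with*

$$x\le\Big|\sum_{i=1}^j\lambda^{-i}v^\top Ba_{t+i-1}\Big|\le5x. \tag{3}$$

*Proof.* Fix $\bar w\in\mathbb R^n$ with $|v^\top\bar w|=|\lambda|$. Fix $\gamma_0>0$ with $\gamma_0\sum_{i\ge1}i|\lambda|^{-i}\le1$. Let

$$E_t=\{|w_t-3x\bar w|\le\gamma_0x,\ \ |w_{t+i-1}|\le\gamma_0xi\text{ for all }i\ge2\}.$$

The first condition has probability at least $e^{-Cx^2}$. The others jointly have probability at least $\prod_{i\ge2}\Pr(|w_1|\le\gamma_0i)>0$. So Lemma 2 applies with $\ell=\ell(x)$, if we choose $C_0$ large and then $c_0$ small.

For the resulting good times $t$ and $t+j$, the dynamics give

$$\lambda^{-j}v^\top s_{t+j}-v^\top s_t=\sum_{i=1}^j\lambda^{-i}v^\top Ba_{t+i-1}+\sum_{i=1}^j\lambda^{-i}v^\top w_{t+i-1}.$$

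The left side has modulus at most $2D\le x$. On $E_t$, the last sum has modulus in $[2x,4x]$. This proves (3). ∎

The existence of good times, and (3) at the largest $x$, show that every successful policy has

$$\min_{u\in U}|u|\le D,\qquad\max_{u\in U}|u|\ge c\sqrt{\log T}. \tag{4}$$

Inequality (3) does not force an action of size near $x$, since huge actions can nearly cancel. We therefore count linearly independent combinations of actions. This needs a weak bound on cancellation among powers of $\lambda$.

**Definition 2.** For an integer $h\ge1$, let $\psi(h)\in(0,1]$ be the least nonzero value of $|P(1/\lambda)|$. Here $P$ ranges over integer polynomials of degree at most $h$ with coefficients at most $e^h$ in absolute value. We call $\lambda$ *tame* if $\psi(h)\ge e^{-Ch^4}$ for some $C$ and all $h$.

**Remark 3.** Algebraic numbers are tame, so the condition holds for every rational matrix $A$. The numbers that are not tame form a set of Hausdorff dimension zero. Appendix A.5 proves both facts.

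**Theorem 3 (Main Theorem).** *If $A$ has a tame eigenvalue $\lambda$ with $|\lambda|>1$, then every successful policy with actions in a set $U$ satisfies*

$$|U|\ge\tfrac12\log^*T-C.$$

*Without tameness, the least possible $|U|$ still tends to infinity with $T$.*

*Proof.* Define scales by

$$x_1=2D,\qquad x_{k+1}=\frac{6k\,x_kM^k}{\psi(k\,\ell(x_k))}.$$

They depend on neither $T$ nor the policy. They increase, and $x_k\ge k$. Let $k_T$ be the number of scales that are at most $c_0\sqrt{\log T}$. We show that $|U|\ge k_T$.

For each $k\le k_T$, Lemma 3 gives a sequence $u_1,\dots,u_j\in U$, with $j\le\ell(x_k)$, that satisfies (3) at $x=x_k$. Define vectors $z_k,\beta\in\mathbb C^U$ by

$$z_k(u)=\sum_{i:\,u_i=u}\lambda^{-i},\qquad\beta(u)=v^\top Bu.$$

Then $\sum_u|z_k(u)|\le M$ and $x_k\le|z_k^\top\beta|\le5x_k$.

We prove by induction that these vectors are linearly independent. Clearly $z_1\ne0$. Suppose that $z_1,\dots,z_k$ are independent and that $z_{k+1}=\sum_{i\le k}\alpha_iz_i$.

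The matrix with rows $z_1,\dots,z_k$ has a nonzero $k\times k$ minor. Its entries are polynomials in $1/\lambda$ with coefficients in $\{0,1\}$ and degree at most $\ell(x_k)$. Each row contains at most $\ell(x_k)$ monomials. So the minor is an integer polynomial in $1/\lambda$ of degree at most $k\ell(x_k)$, with coefficients at most $\ell(x_k)^k\le e^{k\ell(x_k)}$ in absolute value. Its modulus is therefore at least $\psi(k\ell(x_k))$.

A determinant is bounded by the product of the $\ell^1$ norms of its rows. Cramer's rule thus gives $|\alpha_i|\le M^k/\psi(k\ell(x_k))$. Hence

$$x_{k+1}\le|z_{k+1}^\top\beta|\le\frac{5k\,x_kM^k}{\psi(k\ell(x_k))}<x_{k+1},$$

a contradiction. This proves $|U|\ge k_T$, and $k_T\to\infty$.

If $\lambda$ is tame, then $x_{k+1}\le\exp\exp(C_2x_k^2)$ for some $C_2\ge2$. Put $\xi_k=2C_2x_k^2\ge4$. Then

$$\xi_{k+1}\le\xi_k\exp(2e^{\xi_k/2})\le\exp\exp\xi_k,$$

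so $\log^*\xi_k\le2k+C$. Since $\xi_{k_T+1}\ge c\log T$, we obtain $2k_T\ge\log^*T-C$. ∎

## 6 Tower OBD

We now match Theorem 3 with a nearest-neighbor policy. Under Gaussian noise the expert's state density is positive everywhere, so the split in [1] into pivotal and surrounding states is trivial. We replace it by a sequence of *ranks*. The dataset imitates the expert accurately at rank zero and spends a bounded number of pairs on each higher rank.

> **Algorithm 1: Tower OBD**
>
> **Input:** gain $K$, norm $\|\cdot\|$, horizon $T$, constants $\varepsilon,\gamma,\eta,R_0$. Put $b=1+2|K|$.
>
> 1. Set $R_{k+1}=e^{R_k}$. Let $L$ be least with $R_L\ge\log T$.
> 2. For $0\le k\le L$, choose a smallest Euclidean net $P_k$ contained in the ball $\{\|s\|\le2R_k\}$. Its covering radius is $\eta$ for $k=0$ and $\varepsilon R_k$ otherwise.
> 3. Give each $p\in P=\bigcup_kP_k$ the rank $\min\{k\ge0:\|p\|\le R_k\}$.
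> 4. If $p$ has rank $0$, store $(p,Kp)$.
> 5. If $p$ has rank $k\ge1$, store $(p,u)$ for every $u\in\gamma R_k\mathbb Z^m$ with $|u-Kp|\le b\varepsilon R_k$.
>
> **Output:** the stored pairs.

**Theorem 4.** *Suppose that $A$ has no eigenvalue of modulus one. For suitable constants independent of $T$, Algorithm 1 outputs a successful dataset with at most $C\log^*T$ pairs. If $n=m=1$, there is also such a dataset whose policy is deterministic almost everywhere.*

The proof uses two lemmas. The first converts action errors into a return gap.

**Lemma 4.** *For every policy and every random time $\zeta\ge1$,*

$$|J(\pi)-J(\pi^*)|\le C\,\mathbb E\sum_{t\le T,\ t<\zeta}|a_t-Ks_t|+T\Pr(\zeta\le T).$$

*Proof.* Run the expert with the same initial state and noise. Its states $s_t^*$ satisfy

$$s_t-s_t^*=\sum_{i<t}F^{t-1-i}B(a_i-Ks_i).$$

Before $\zeta$, use the Lipschitz property of $r$ and $\sum_i|F^i|<\infty$. From $\zeta$ on, the rewards differ by at most one per step. ∎

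The second lemma shows that coarse actions can steer a distant state to the origin, after a displacement no larger than typical noise.

**Lemma 5.** *Suppose that $A$ has no eigenvalue of modulus one. For each $\varepsilon>0$ there are $\gamma\in(0,\varepsilon/\sqrt m]$ and $C$ with the following property. If $R\ge2$ and $\|s\|\le2R$, there are $j\le C\log R$, points $y_0,\dots,y_j$ and actions $u_0,\dots,u_{j-1}\in\gamma R\mathbb Z^m$ such that*

$$|y_0-s|\le1,\qquad y_{i+1}=Ay_i+Bu_i,\qquad|u_i-Ky_i|\le\varepsilon R,\qquad|y_j|\le1.$$

*Proof.* In this proof, $C'$ denotes constants independent of $\gamma$. Put $\ell=\lceil C\log R\rceil$ and $x_0=s$. For $i<\ell$, let $u_i$ be a lattice point nearest to $Kx_i$, and set $x_{i+1}=Ax_i+Bu_i$. Then

$$\|x_i\|\le2\rho^iR+C'\gamma R.$$

So $|x_\ell|\le C'\gamma R$ once $C$ is large in terms of $\gamma$.

Split $x_\ell=x^++x^-$ along the unstable and stable subspaces of $A$. Negative powers of $A$ below are taken on the unstable subspace. For some $\vartheta<1$, both $|A^{-i}x^+|$ and $|A^ix^-|$ are at most $C'\vartheta^i\gamma R$ for all $i\ge0$.

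Set $u_i=0$ for $\ell\le i<2\ell$, and

$$y_i=\begin{cases}x_i-A^{i-\ell}x^+,&0\le i\le\ell,\\ A^{i-\ell}x^-,&\ell\le i\le2\ell.\end{cases}$$

The recursion holds, and $|u_i-Ky_i|\le C'\gamma R$. Both $|y_0-s|$ and $|y_{2\ell}|$ are at most $C'\vartheta^\ell\gamma R$. Choose $\gamma$ small, then $C$ large, and take $j=2\ell$. ∎

*Proof of Theorem 4.* Choose $\varepsilon\in(0,1/2)$ with

$$\rho(1+\varepsilon)+2b|B|\varepsilon\le1-2\varepsilon, \tag{5}$$

and take $\gamma$ from Lemma 5. We choose $\eta\le1$ and $R_0\ge\max(4,1/\varepsilon)$ at the end. Until then, constants do not depend on them.

Each point of $P$ receives between $1$ and $C$ labels. Also $|P_k|\le C$ for $k\ge1$, and $L\le\log^*T$. The dataset therefore has at most $C(R_0/\eta)^n+C\log^*T$ pairs.

*Step 1: geometry.* Give a state $s$ the rank of its nearest point $p(s)\in P$. Ranks are at most $L+1$. For $0\le k\le L$ we have:

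- (i) If $\|s\|\le(1-\varepsilon)R_k$, then $s$ has rank at most $k$.
- (ii) If $s$ has rank at most $k$, then $|s-p(s)|\le\varepsilon R_k$ and $\|s\|\le(1+\varepsilon)R_k$.

The net property gives (i). It also gives (ii) once we know that $\|s\|\le2R_k$. If this failed, the segment from $p(s)$ to $s$ would contain a point $s'$ with $\|s'\|=2R_k$. The point $p(s)$ is also nearest to $s'$, yet lies at distance at least $R_k$ from it. This contradicts the net property.

By (ii), the error $|a-Ks|$ is at most $2b\varepsilon R_k$ at rank $k\le L$. At rank zero it is at most $|K|\eta$.

*Step 2: upward crossings are rare.* If $s$ has rank at most $k\le L$, then (5) gives $\|As+Ba\|\le(1-2\varepsilon)R_k$. By (i), the next state has rank at most $k$ unless $|w|>\varepsilon R_k$.

Let $X_k$ count the times $t\le T$ at which the rank exceeds $k$ and either $t=1$ or the previous rank was at most $k$. The Gaussian tails of $s_1$ and $w_t$ give

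$$\mathbb EX_k\le CTe^{-cR_k^2}. \tag{6}$$

*Step 3: each stay at a rank is short.* Let $s_t$ have rank $k\in[1,L]$. Apply Lemma 5 with $s=s_t$ and $R=R_k$. Suppose that $i<j$, that $s_{t+i}$ still has rank $k$, and that $|s_{t+i}-y_i|\le1$. Then

$$|u_i-Kp(s_{t+i})|\le\varepsilon R_k+|K|(1+\varepsilon R_k)\le b\varepsilon R_k.$$

So $u_i$ is a label of $p(s_{t+i})$, and it is played with probability at least $c$. In that case

$$s_{t+i+1}-y_{i+1}=A(s_{t+i}-y_i)+w_{t+i},$$

which has norm at most one with probability at least $c$.

If this continues until $i=j$, then $|s_{t+j}|\le2$, and the rank is zero by (i). Hence, from any state of rank $k$, the chain leaves that rank within $C\log R_k$ steps with probability at least $R_k^{-C}$. By the Markov property, each stay at rank $k$ has expected length at most $R_k^{C}$.

*Step 4: the total error.* A stay at rank $k$ that starts at time one, or from a lower rank, is counted by $X_{k-1}$. A stay that starts from a higher rank follows its own crossing counted by $X_k$. So at most $X_{k-1}+X_k$ stays start by time $T$. By (6), Step 3 and the strong Markov property, the expected time spent at rank $k\in[1,L]$ is at most $CTR_k^Ce^{-cR_{k-1}^2}$.

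Let $\zeta$ be the first time at rank $L+1$. Then $\Pr(\zeta\le T)\le\mathbb EX_L$. Lemma 4 and $R_{k+1}=e^{R_k}$ give

$$\frac{|J(\pi_{\mathcal D})-J(\pi^*)|}{T}\le C\eta+C\sum_{k\ge0}e^{CR_k-cR_k^2}+CTe^{-c\log^2T}.$$

Each term is at most $\delta/3$ for small $\eta$, large $R_0$ and large $T$. Appendix A.4 gives the deterministic scalar version. ∎

## 7 Discussion and Limitation

**Discussion.** Our results support the thesis of [1] that rare states matter. They also show that accurate imitation on those states can be wasteful, since it is enough that the policy returns from them much faster than it reaches them.

The results extend to other learners with discrete actions. Theorem 3 uses only the size of the action set. The proof of Lemma 1 applies to any class of stationary policies with $N$ actions that contains the nearest-neighbor policies. The rates therefore also describe the vocabulary size of a policy with a fixed set of action tokens.

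**Limitations.** The experiments in [1] use networks with continuous outputs, which our lower bounds do not cover. Some restriction on the learner is necessary, since linear regression recovers $K$ from $n$ pairs. We study exact minimizers of population objectives. The rates are asymptotic in $T$, and their constants can be exponential in the dimension. Algorithm 1 uses constants derived from the dynamics and may store very large actions.

Three cases remain open: the best weighting without Assumption 2, the optimal size with eigenvalues on the unit circle, and the optimal size when no unstable eigenvalue is tame.

## 8 Conclusion

In this paper, we measured how far SDW can be improved for nearest-neighbor cloning on unstable linear systems. On systems that meet all our assumptions, such as (1), tuning its exponent reduces the dataset size from polynomial to polylogarithmic in the horizon. Changing the weighting reduces it to $\Theta(\log\log T)$. Designing the pairs directly reduces it to $\Theta(\log^*T)$, and no controller with finitely many actions improves on that order.

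## Appendix A: Proofs

### A.1 Auxiliary Results

We use the following facts from [15, Sections 4 and 6]. Let $\mu$ be a finite measure on $\mathbb R^m$ with a positive density and a finite second moment. Optimal $N$-quantizers exist and have exactly $N$ points. Each point $u$ is the $\mu$-centroid of its Voronoi cell $V_u$, which has positive mass. For a fixed Gaussian measure, $e_N\le CN^{-2/m}$ (Zador's theorem).

Put $\Delta_N=e_N-e_{N+1}$, and write $\mathbb B(y,h)$ for a Euclidean ball. If $U$ is an optimal $N$-quantizer and $h\le\operatorname{dist}(y,U)$, adding $y$ to $U$ shows that

$$\Delta_N\ge\tfrac12h^2\mu(\mathbb B(y,h/4)). \tag{7}$$

If $u\ne u'$ lie in an optimal $(N+1)$-quantizer, reassigning $V_u$ to $u'$ and using the centroid property gives

$$\Delta_N\le\mu(V_u)|u-u'|^2. \tag{8}$$

**Lemma 6.** *Fix a centered nondegenerate Gaussian density $\varphi$ and a radius $D'$. Let $\mu$ have density between $\varphi$ and $2\varphi$. For $N\ge N_0$, every optimal $N$-quantizer $U$ satisfies:*

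*(a) $\min\{1,\operatorname{dist}(y,U)\}\le CN^{-1/m}e^{C|y|^2}$ for all $y$.*

*(b) $|u|\le C\sqrt{\log N}$ for all $u\in U$.*

*(c) Distinct points of $U\cap\mathbb B(0,D')$ are at least $cN^{-1/m}$ apart.*

*The constants and $N_0$ depend only on $\varphi$ and $D'$.*

*Proof.* We first show that

$$cN^{-1-2/m}\le\Delta_N\le CN^{-1-2/m}. \tag{9}$$

By comparing volumes, some point of the unit ball is at distance at least $\frac12N^{-1/m}$ from $U$. So (7) gives the lower bound.

For the upper bound, suppose that an optimal $(N+1)$-quantizer has $k$ points in $\mathbb B(0,2)$. At least half of the unit ball, by volume, is at distance at least $(2k+1)^{-1/m}$ from the quantizer. Thus

$$c(2k+1)^{-2/m}\le e_{N+1}\le CN^{-2/m},$$

and $k\ge cN$ for large $N$. The total mass is at most $2$, so at least $k/2$ of these points have cells of mass at most $4/k$. Two of those points are within distance $Ck^{-1/m}$. Now (8) gives the upper bound.

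(a) Let $h=\min\{1,\operatorname{dist}(y,U)\}$. By (7), $\Delta_N\ge ch^{m+2}e^{-C|y|^2}$. Compare this with (9).

(b) By (a), some $u_0\in U$ has $|u_0|\le1$. If $|u|\ge2$, every $y\in V_u$ has $|y|\ge(|u|-1)/2\ge|u|/4$. By (8) and (9),

$$cN^{-3}\le\Delta_{N-1}\le4|u|^2\mu\{|y|\ge|u|/4\}\le Ce^{-c|u|^2}.$$

(c) Let $|u|\le D'$. By (a), $V_u\cap\mathbb B(0,D'+1)\subset\mathbb B(u,CN^{-1/m})$. For large $N$, convexity puts all of $V_u$ in this small ball. Hence $\mu(V_u)\le C/N$. Apply (8) and (9) with $N-1$ in place of $N$. ∎

**Lemma 7.** *There are $\eta_*\in(0,1)$ and $C_*$ such that a policy that rounds to $U$ is successful whenever*

$$\operatorname{dist}(y,U)\le\eta_*(1+|y|)\quad\text{for all }|y|\le C_*\sqrt{\log T}. \tag{10}$$

*Proof.* Let $R=C_3\sqrt{\log T}$, and let $\zeta$ be the first time with $\|s_t\|>R$. Choose $C_*$ so that (10) applies to $y=Ks$ whenever $\|s\|\le R$. Put $\rho'=(1+\rho)/2$. For small $\eta_*$ and $t<\zeta$,

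$$\|s_{t+1}\|\le\rho'\|s_t\|+1+|w_t|.$$

By induction, $\mathbb E[\|s_t\|\mathbf 1_{t<\zeta}]\le C$. An exit requires $\|s_1\|>R$ or some $|w_t|\ge(1-\rho')R-1$. For large $C_3$, this gives $\Pr(\zeta\le T)\le1/T$. Lemma 4 bounds the return gap by $C\eta_*T+1$, which is at most $\delta T$ for small $\eta_*$. ∎

Finally, let a successful policy round to $U$. By (4), some $u_0\in U$ has $|u_0|\le D$. The action $a$ at state $s$ satisfies $|a-Ks|\le|u_0-Ks|$, and so

$$|a|\le2|K||s|+D. \tag{11}$$

### A.2 Proof of Theorem 1

Let $d$ have covariance $\Sigma$, and put $\sigma=(1-\tau)^{-1/2}\ge1$. Let $\varphi$ be the density of $\mathcal N(0,K\Sigma K^\top)$. Up to a constant factor, the image of $\nu$ under $s\mapsto Ks/\sigma$ has density between $\varphi$ and $2\varphi$. By Lemma 1, an $N$-minimizer rounds to a set $U$ such that $U/\sigma$ is optimal for this image.

*(a)* Suppose the minimizer is successful. We first find two distinct labels of bounded size. Apply Lemma 3 at the constant $x=2D+MD|B|$. By (3), some action between the two good times has norm above $D$. This excursion starts in $\mathbb B(0,D)$ and has bounded length and bounded noise. By (11), all its actions are bounded by a constant $D'\ge D$. Together with $u_0$, this gives two distinct labels in $\mathbb B(0,D')$.

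The last statement of Theorem 3 gives $N\ge N_0$ for large $T$. Lemma 6(c) now gives $c\sigma N^{-1/m}\le2D'$, so $N\ge c\sigma^m$. Lemma 6(b) and (4) give $C\sigma\sqrt{\log N}\ge c\sqrt{\log T}$, so $N\ge T^{c(1-\tau)}$.

*(b)* Take $C_1\ge N_0$ large. We verify (10) by applying Lemma 6(a) at $y/\sigma$.

If $|y|\le\sigma$, its right side is at most $CN^{-1/m}\le\eta_*/\sigma$. So $\operatorname{dist}(y,U)\le\eta_*$.

If $\sigma<|y|\le C_*\sqrt{\log T}$, its right side is at most

$$CN^{-1/m}T^{C(1-\tau)}\le CN^{-1/(2m)}\le\eta_*.$$

So $\operatorname{dist}(y,U)\le\eta_*\sigma\le\eta_*|y|$. Lemma 7 gives success.

*The best exponent.* Put $Z=\log T/\log\log T$. If $1-\tau\ge m/(c_1Z)$, the second term in (a) is at least $(\log T)^m$. Otherwise the first term is at least $cZ^{m/2}$. Conversely, take $1-\tau=1/(4C_1Z)$. The two terms in (b) are then $O(Z^{m/2})$ and $(\log T)^{1/4}=O(Z^{m/2})$. ∎

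### A.3 Proof of Theorem 2

*(a)* The image $\mu$ of (2) has density $(1+|y|)^{-m-2}e^{-|y|/\log T}$. Hence $\int|y|^2d\mu\le C\log\log T$.

Let $u'$ have the least norm in an optimal $(N+1)$-quantizer. For every other point $u$, inequality (8) and Jensen's inequality give

$$\Delta_N\le4\mu(V_u)|u|^2\le4\int_{V_u}|y|^2d\mu.$$

Summing over these $N$ points gives $\Delta_N\le C\log\log T/N$.

Suppose that an optimal $N$-quantizer violates (10) at $y$. Put $h=\eta_*(1+|y|)$. On $\mathbb B(y,h/4)$ the density is at least $c(1+|y|)^{-m-2}$. So (7) gives $\Delta_N\ge c\eta_*^{m+2}$. This is impossible once $N\ge C\log\log T$ with $C$ large. Lemmas 1 and 7 finish the proof.

*(b)* By Lemma 1, it suffices to consider a successful policy that rounds to a finite set $U$. We find constants $\Lambda>1$ and $x_0$ such that, for every $x\in[x_0,c\sqrt{\log T}]$, some label has norm in $(x,\Lambda x]$. Taking $x=x_0\Lambda^i$ then gives $|U|\ge c\log\log T$.

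*Constants.* All eigenvalues of $A$ lie outside the unit circle. So there are a norm $|\cdot|_+\le|\cdot|$ and $\alpha>1$ with $|As|_+\ge\alpha|s|_+$. Put

$$H_1=2+\frac{|B|+2}{\alpha-1}.$$

Choose $C_4$ such that, for all $x\ge1$,

$$\Pr\big(|w_1|_+\ge(H_1+|A|+|B|)x\big)\ge e^{-C_4x^2}.$$

Put $\ell=\lceil e^{2C_4x^2}\rceil$. Choose $Q\ge2$ so that $\ell\Pr(|w_1|>Qx)\to0$ as $x\to\infty$. Finally, put

$$H_2=2+\frac{|B|+Q}{\alpha-1}.$$

*The trap.* Suppose that $x\ge D$ and that no label has norm in $(x,\Lambda x]$. If the action $a$ at $s$ has $|a|\le x$, then $|As+Ba|_+\ge\alpha|s|_+-|B|x$.

Otherwise $|a|>\Lambda x$, and (11) gives both $|s|\ge(\Lambda-1)x/(2|K|)$ and

$$|As+Ba|\ge\big(\sigma_{\min}(A)-2|B||K|\big)|s|-|B|x.$$

By Assumption 2, a large enough constant $\Lambda$ therefore ensures, in both cases, that

$$|As+Ba|_+\ge\min\{\alpha|s|_+-|B|x,\ (H_2+Q)x\}. \tag{12}$$

Let $E_t$ be the event that:

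- $|w_t|_+\ge(H_1+|A|+|B|)x$;
- $|w_{t+i}|\le x$ for $1\le i\le H_2$;
- $|w_{t+i}|\le Qx$ for $1\le i\le\ell$.

For $x\ge x_0$, with $x_0$ large, we have $\Pr(E_t)\ge\frac12e^{-C_4x^2}$ and $\ell>4e^{C_4x^2}/\theta$. For $x\le c\sqrt{\log T}$ we have $\ell\le T$.

Suppose that $t$ is good and $E_t$ holds. Then $|s_{t+1}|_+\ge H_1x$. By (12), each of the next $\lfloor H_2\rfloor$ transitions $s\to s'$ satisfies

$$|s'|_+\ge\min\{|s|_++x,\ H_2x\}.$$

After these transitions, $|s|_+\ge H_2x$. Inequality (12) preserves this bound while the noise is at most $Qx$. So $|s_{t'}|\ge2x>D$ for all $t'\le T$ in $(t,t+\ell]$, and none of these times is good. This contradicts Lemma 2. ∎

### A.4 The Deterministic Scalar Dataset

Let $n=m=1$, so that $|A|>1$ and $B\ne0$. Keep $R_k$ and $L$ from Algorithm 1. Give $s$ the least rank $k\le L$ with $|s|\le R_k$, or rank $L+1$ if there is none. Define a step function as follows.

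- At rank zero, approximate $Ks$ within $\eta$, using $O(R_0/\eta)$ steps.
- At rank $k\in[1,L]$, play $a=-A[s]/B$. Here $[s]$ truncates $s$ toward zero to a multiple of $R_k/(2|A|)$.
- At rank $L+1$, play zero.

This function has $O(R_0/\eta+L)$ jumps. Store two pairs at each jump, placed symmetrically and close to it. Their nearest-neighbor policy equals the step function away from the jumps.

At rank $k\in[1,L]$, we have $|As+Ba|\le R_k/2$ and $|a-Ks|\le CR_k$. At rank zero, $|As+Ba|\le(1+|F|)R_0/2$ for large $R_0$. So (6) holds, and only Step 3 needs a new proof.

Let $s_t$ have rank $k\in[1,L]$, and use the truncation of that rank throughout. Put $j=\lceil\log_{|A|}R_k\rceil$ and

$$x_0=s_t,\qquad x_{i+1}=A(x_i-[x_i]),\qquad y_i=x_i-A^{i-j}x_j.$$

Then $|y_0-s_t|\le1$, $y_j=0$ and $y_{i+1}=A(y_i-[x_i])$.

If $y_{i+1}$ lies between $0$ and $x_{i+1}$, then $y_i$ lies between $[x_i]$ and $x_i$, and hence between $0$ and $x_i$. Backward induction gives $[y_i]=[x_i]$ for all $i<j$. This is the usual truncation property of expansions in a non-integer base.

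Take $R_0\ge4|A|$. The set $I_i=\{s:|s-y_i|\le1,\ [s]=[y_i]\}$ then contains an interval of length one, and $s_t\in I_0$. From a state of rank $k$ in $I_i$, with $i<j$, the next state lies in $I_{i+1}$ with probability at least $c$. All states in $I_j$ have rank zero. So the chain leaves rank $k$ within $j$ steps with probability at least $c^j\ge R_k^{-C}$. Step 4 now applies unchanged. ∎

### A.5 Proof of Remark 3

Put $z=1/\lambda$, and let $P$ be as in Definition 2, with $P(z)\ne0$.

If $z$ is algebraic, choose an integer $q\ge1$ such that $qz$ is an algebraic integer. Then $q^hP(z)$ is a nonzero algebraic integer in $\mathbb Q(z)$. All its conjugates have modulus at most $e^{Ch}$, and their product has modulus at least one. So $|P(z)|\ge e^{-Ch}$, which is Liouville's inequality.

If $\lambda$ is not tame, then for infinitely many $h$ some such $P$ has $0<|P(z)|<e^{-h^4}$. Its leading coefficient has modulus at least one, so $z$ lies within $e^{-h^3}$ of one of its roots. For each $h$ there are at most $e^{Ch^2}$ such roots in total. Since $\sum_he^{Ch^2-\alpha h^3}<\infty$ for every $\alpha>0$, these $z$ form a set of Hausdorff dimension zero. So do their reciprocals. ∎
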